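# Separate Tuning Is Optimal: The Exact Value of Online Control of Many Hyperparameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online control of $h$ hyperparameters when the objective is a Gaussian function on their joint grid, drifts as a Linear Gaussian Dynamical System, and is observed through one noisy reward per iteration. Fast controllers tune each hyperparameter separately, which appears to sacrifice the interactions between them. We prove that, when there are many hyperparameters and each reward is very noisy, nothing need be sacrificed. For a broad class of interaction kernels, every drift rate and every total signal-to-noise ratio, the best reward of any controller converges to the value of a problem with a single hyperparameter. That hyperparameter faces a Gaussian environment whose covariance is set by its own motion. The value is approached by $h$ independent learners that share only the reward and each do constant work per iteration. For binary hyperparameters with interactions of a single order, we compute the value in closed form when the signal is weak and the drift is fast.

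## I. Introduction

Hyperparameters are often adjusted while a network trains, because their best values change during training. Population-Based Bandits [2] treats this task as a time-varying Gaussian process bandit [3]. Gornet, Kantaros and Sinopoli [1] model the objective on a grid of $d^h$ configurations as the state of a Linear Gaussian Dynamical System (LGDS). The grid is too large to search, so their HyperController gives each hyperparameter a learner that ignores the others. Their regret bound charges a term linear in the horizon for this shortcut, and the full bound is superlinear. This leaves two questions. How well can any controller do on such a grid? How much of that is lost by tuning separately?

The regret bounds for time-varying Gaussian process bandits [3]–[5] fix the dimension and give rates, so they answer neither question. The optimal controller is hard to study even for a known LGDS, because estimation and control do not separate [6].

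The closest exact results concern random functions in high dimension. El Alaoui, Montanari and Sellke [7] characterize the value of incremental message passing on a spin glass by a stochastic control problem. Huang and Sellke [8] show, for even models, that no Lipschitz algorithm does better. Benning [9] analyzes gradient methods on isotropic Gaussian functions. These results concern a static objective, noiseless access, and restricted classes of algorithms. Dynamical mean-field theory [10], [11] reduces a *given* spin-glass dynamics to one coordinate in a self-consistent Gaussian field. We show that a reduction of this kind holds for the *optimum over all controllers* of a bandit problem with drift, noise and costly exploration.

Our contributions are the following.

- We determine the optimal cumulative reward to leading order, including the constant. The upper bound covers controllers with full knowledge of the model and unlimited computation.
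- We give independent learners that approach this value without communicating.
- We solve an example in closed form. It shows how interactions should change a learner's exploration and its rate of forgetting.

Section II states the model and Section III defines the single-hyperparameter problem. Section IV gives the algorithm and the main theorem. Section V solves the example and Section VI concludes. The proofs are in the Appendix.

**Notation:** $[d]=\{1,\dots,d\}$. The Euclidean norm is $|\cdot|$, and $x\cdot y=\langle x,y\rangle$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. The $i$th block of $v\in(\mathbb R^d)^h$ is $v^i$. Constants $C$ do not depend on $h$ or $n$, and $o(\cdot)$ refers to $h\to\infty$.

## II. Problem Formulation

A configuration is $A\in[d]^h$. Level $a\in[d]$ has a feature vector $\phi_a$, and

$$x_A=h^{-1/2}(\phi_{A[1]},\dots,\phi_{A[h]}).$$

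At iteration $t\in[n]$, a controller chooses $A_t$ from past rewards and its own randomness. It receives

$$X_t=z_t(A_t)+\sigma\eta_t, \tag{1}$$

where the $\eta_t$ are standard Gaussian, independent of each other and of the objective $z$. We write $x_t=x_{A_t}$.

**Assumption 1 (interactions).** The $\phi_a$ are affinely independent unit vectors in $\mathbb R^d$. The series $\xi(q)=\sum_{p\ge0}\gamma_p^2q^p$, with $\gamma_p\ge0$, has radius of convergence greater than one.

**Assumption 2 (dynamics).** The process $z$ is centered Gaussian with

$$\mathbb E\,z_t(A)z_s(A')=k\Big(\frac{t-s}{n}\Big)\,\xi(x_A\cdot x_{A'}). \tag{2}$$

Here $k$ is a Lipschitz correlation function that has a spectral density, and $k(0)=1$.

**Assumption 3 (scaling).** We let $h\to\infty$ and $n/h\to\infty$, keeping fixed $d,\phi,\xi,k$ and

$$\lambda=\frac{n}{h\sigma^2}\in(0,\infty).$$

The term of degree $p$ in $\xi$ couples up to $p$ hyperparameters. Orthonormal features and exponential $\xi$ give the categorical kernel of [12]. For ordered levels $\zeta_a\in[0,1]$, taking $\langle\phi_a,\phi_b\rangle=1-|\zeta_a-\zeta_b|$ and exponential $\xi$ gives the Laplace kernel in the $\ell_1$ distance.

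The choice $k(u)=e^{-\alpha|u|}$ gives the first-order LGDS of [2], [3], with state matrix $e^{-\alpha/n}I$. The output correlation of any stable continuous-time LGDS is also allowed.

Under Assumption 3 each reward is mostly noise, as in the weak-signal scaling of [13]. The parameter $\lambda$ is the signal-to-noise ratio per hyperparameter over the whole run. There is no upper limit on $n$.

The maximum of $z_t$ is of order at most $\sqrt h$, so we measure a controller by

$$\mathcal J=\frac1{n\sqrt h}\sum_{t=1}^n\mathbb E X_t .$$

Its expected regret against the best configuration at every iteration is

$$\mathbb E R_n=n\,\mathbb E\max_Az_1(A)-n\sqrt h\,\mathcal J. \tag{3}$$

## III. A Representation of the Problem by One Hyperparameter

Let $\mathbb L=\operatorname{span}\{\phi_a-\phi_b\}$. For a probability vector $\pi$ on $[d]$, let $\phi(\pi)$ and $\Sigma(\pi)$ be the mean and covariance of $\phi_a$ when $a\sim\pi$.

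A **plan** consists of a partition of $[0,1]$ into consecutive intervals $\mathcal I_1,\dots,\mathcal I_J$ of lengths $m_j>0$, and measurable rules

$$\pi_j=\pi_j(U,Y_1,\dots,Y_{j-1})$$

for choosing probability vectors. Here $U$ is a uniform random seed. Put

$$M_j=\phi(\pi_j),\qquad D_j=\big(\lambda m_j\Sigma(\pi_j)\big)^{1/2}.$$

At step $j$ the plan observes

$$Y_j=D_jW_j+\nu_j, \tag{4}$$

where the $\nu_j$ are standard Gaussian on $\mathbb L$. The environment $(W_j)$ is centered Gaussian on $\mathbb L$. The seed, the noises and the environment are independent.

Let $k_{jl}$ be the average of $k(u-v)$ over $\mathcal I_j\times\mathcal I_l$. The environment has covariance

$$\operatorname{Cov}(W_j,W_l)=K_{jl}I,\qquad K_{jl}=k_{jl}\,\xi'(q_{jl}),\qquad q_{jl}=\mathbb E\langle M_j,M_l\rangle. \tag{5}$$

These equations have exactly one solution. The first $j-1$ steps determine $q_{jl}$ for $l\le j$, and hence the law of step $j$. The matrix $K$ is positive semidefinite by the Schur product theorem. Define

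$$V=\sup_{\text{plans}}\ \sum_{j=1}^Jm_j\,\mathbb E\langle M_j,W_j\rangle . \tag{6}$$

Equation (4) says that a hyperparameter learns only to the extent that it randomizes. Equation (5) says that the motion of the other hyperparameters acts on it as additional drift.

We will also use $R_{jl}=\mathbb E\langle M_j,D_l\nu_l\rangle$, which vanishes for $l\ge j$. Gaussian conditioning (Appendix A) gives

$$\mathbb E\langle M_j,W_j\rangle=\sum_{l<j}K_{jl}R_{jl}. \tag{7}$$

A plan is **regular** if its rules are Lipschitz and all its probabilities are at least some $\pi_{\min}>0$. In that case $D_j$ is invertible on $\mathbb L$.

## IV. Algorithm for Controlling the Hyperparameters Separately

Every hyperparameter runs its own copy of Algorithm 1.

**Algorithm 1: Learner for hyperparameter $i$**

*Input:* a regular plan, its constants $k_{jl},q_{jl},R_{jl}$, and $h,n,\sigma$.

*Initialization:* draw a private seed $U^i$.

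*Interaction:* for $j=1,\dots,J$:

1. Compute $\pi_j^i,M_j^i,D_j^i$ from $U^i,Y_1^i,\dots,Y_{j-1}^i$. Set $O_j^i=0$.
2. **Action selection.** At each iteration with $t/n\in\mathcal I_j$, draw $A_t[i]\sim\pi_j^i$ and observe $X_t$.
3. **Update.** Group these iterations into blocks of length $L=\lceil\sigma\rceil$. Let $\bar X_t$ be the mean reward of the preceding block. After the first block, update
$$O_j^i\leftarrow O_j^i+\frac{(\phi_{A_t[i]}-M_j^i)(X_t-\bar X_t)}{\sigma^2\sqrt h}.$$
4. At the end of the step, set
$$Y_j^i=(D_j^i)^{-1}O_j^i-D_j^i\Omega_j^i,\qquad \Omega_j^i=\sum_{l<j}k_{jl}\,\xi''(q_{jl})R_{jl}M_l^i .$$

The statistic $O^i_j$ correlates the reward with the learner's own choices, as in REINFORCE [14]. The other learners have reacted to earlier choices of learner $i$, so part of the measured slope is an echo of its own past. The term $\Omega_j^i$ removes this echo. It is the Onsager correction of message passing [7], [15].

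**Theorem 1.** *Under Assumptions 1–3:*

*(a) Every sequence of controllers satisfies $\limsup\mathcal J\le V$.*

*(b) For every $\delta>0$ there is a regular plan, independent of $h$ and $n$, for which Algorithm 1 satisfies $\lim\mathcal J\ge V-\delta$.*

*Consequently, the smallest possible expected regret is*

$$n\Big(\mathbb E\max_Az_1(A)-\sqrt h\,V\Big)+o(n\sqrt h).$$

Part (a) includes the Bayes-optimal controller, which tracks the full posterior over all $d^h$ configurations. Thus, to leading order, optimal separate tuning incurs only the regret that every controller must incur.

The main difficulty is part (a), since a controller may coordinate its hyperparameters in any way. We first show that any sequence of actions consists of finitely many predictable centers and fluctuations that are spread over many directions. We then show that only the linear response to these fluctuations earns reward. Finally, a single hyperparameter simulates the entire controller from its own observations (4), which produces a plan of nearly the same value.

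### A. Computational Efficiency

Each learner does $O(d)$ work per iteration and stores $O(Jd)$ numbers besides the plan. It evaluates the plan only at the $J$ step boundaries. The number $J$ depends on the model and on $\delta$, but not on $h$ or $n$. No matrix larger than $d\times d$ is inverted.

## V. A Closed-Form Example

**Theorem 2.** *Let $d=2$, $\phi_1=-\phi_2$, $\xi(q)=q^P$ with $P\ge1$, and $k(u)=e^{-\alpha|u|}$. Put*

$$c_P=\frac12\Big(1-\frac1{2P}\Big)^{P-1/2}.$$

*Then $V\le c_P\sqrt{\lambda/\alpha}$ for all $\lambda,\alpha>0$, and*

$$\liminf_{\lambda\to0}\frac{V}{\sqrt{\lambda/\alpha}}\ge\Big(1-\frac1{2\alpha}\Big)c_P .$$

Let $\tau=n/\alpha$ be the correlation time of the objective. When the signal is weak and the run spans many correlation times, the optimal reward per iteration is $c_P\sqrt\tau/\sigma$ to leading order. This does not depend on $h$.

The plan attaining this value keeps its mean exploration variance at $1/(2P)$ and forgets at rate $\alpha/P$. With interactions of order $P$, each learner should therefore forget $P$ times more slowly than the objective drifts.

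## VI. Conclusion

For many hyperparameters and noisy rewards, optimal control of the full grid reduces to the single-hyperparameter problem (6). This justifies the separate treatment of hyperparameters proposed in [1], provided that the learners explore and account for each other's motion as in (4) and (5).

The result has several limits. The plan is designed from a known model, and the covariance must have the form (2). We give no convergence rate and no efficient method for solving (6) in general. The case of bounded $n/h$ remains open.

## Appendix

### A. Gaussian Preliminaries

**Lemma 1.** *Suppose linear functionals of a Gaussian family are observed in sequence, each chosen from earlier observations and an independent seed. Given the seed and the observations, the family has the law obtained by treating the chosen functionals as fixed in advance.*

*Proof.* Use induction. Given the past, the next functional is constant, so the next update is ordinary Gaussian conditioning. ∎

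Define the $n\times n$ matrix

$$S_{st}=\sigma^{-2}k\big((s-t)/n\big)\,\xi(x_s\cdot x_t).$$

By Lemma 1, given all the data, $\eta$ has mean and covariance

$$\hat\eta=(I+S)^{-1}X/\sigma,\qquad I-(I+S)^{-1}. \tag{8}$$

Applied to the first $t-1$ iterations, the Gaussian regression formula gives

$$\mathbb E[z_t(A_t)\mid\text{past}]=\sigma^{-1}\sum_{s<t}k\big((t-s)/n\big)\,\xi(x_t\cdot x_s)\,\mathbb E[\eta_s\mid\text{past}].$$

Therefore

$$\mathcal J=\frac1n\sum_t\sqrt{\frac\lambda n}\sum_{s<t}k\Big(\frac{t-s}n\Big)\mathbb E\big[\xi(x_t\cdot x_s)\eta_s\big]. \tag{9}$$

The same computation for (4) proves (7).

We realize $z_t(A)=f_{t/n}(x_A)$, where

$$f_u(x)=\sum_p\gamma_p\langle G_p(u),x^{\otimes p}\rangle$$

and the entries of the tensors $G_p$ are independent Gaussian processes with correlation $k$. A standard net argument bounds the injective norm of $G_p(u)$ by $C(p+1)\sqrt h$ in $L^2$. Hence

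$$\Lambda_u=\sup_{|x|\le1}\big(|f_u|+|\nabla f_u|+\|\nabla^2f_u\|\big)\quad\text{satisfies}\quad\mathbb E\Lambda_u^2\le Ch. \tag{10}$$

### B. Proof of Theorem 1(b)

**Lemma 2.** *The supremum in (6) is unchanged if it is restricted to regular plans.*

*Proof.* Take the reference law under which $U$ is uniform and the $Y_j$ are independent standard Gaussians. Approximate each rule, in probability under this law, by Lipschitz rules bounded away from zero.

The density of $(U,Y_{<j})$ is continuous in the matrices $D_l$ and numbers $K_{ll'}$ with $l,l'<j$. By induction and Scheffé's lemma, these laws converge in total variation and the $q_{jl}$ converge. The conditional mean of $W_j$ is linear in $Y_{<j}$, with bounded coefficients that are continuous in $(K,D)$. Second moments are uniformly bounded, so the values converge. ∎

Fix a regular plan. In this subsection, constants may depend on it. For a product law $\Pi=\bigotimes_i\pi^i$ of $A$, write $y(\Pi)=\mathbb E_\Pi x_A$ and $e^i=\phi_{A[i]}-\phi(\pi^i)$.

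**Lemma 3.** *For each $u$, with $f=f_u$,*

1. $\operatorname{Var}_\Pi f(x_A)\le C\Lambda_u^2/h$ *for every* $\Pi$;
2. $\mathbb E\sup_\Pi|\mathbb E_\Pi f(x_A)-f(y(\Pi))|=o(\sqrt h)$;
3. $\mathbb E\sup_\Pi\sum_i\big|\sqrt h\,\mathbb E_\Pi[e^if(x_A)]-\Sigma(\pi^i)\nabla_if(y(\Pi))\big|=o(h)$, *where the supremum is over laws with all* $\pi^i[a]\ge\pi_{\min}$.

*Proof.* Changing hyperparameter $i$ changes $f$ by at most $C(|\nabla_if|/\sqrt h+\Lambda_u/h)$. The Efron–Stein inequality gives item 1.

Let $E_p(\Pi)=\langle G_p(u),\mathbb E_\Pi x_A^{\otimes p}-y^{\otimes p}\rangle$, where $y=y(\Pi)$. For independent $A,A'\sim\Pi$, both $x_A\cdot x_{A'}$ and $x_A\cdot y$ have mean $|y|^2$ and variance at most $1/h$. Thus $\operatorname{Var}E_p(\Pi)\le3p/\sqrt h$.

A grid of mesh $\rho$ in the probabilities has at most $(C/\rho)^{dh}$ points. The expected maximum of $|E_p|$ over it is therefore $o(\sqrt h)$. By coupling, rounding $\Pi$ to the grid changes $E_p$ by at most $Cp\sqrt\rho$ times the injective norm of $G_p(u)$. Letting $\rho\to0$ gives $\mathbb E\sup|E_p|=o(\sqrt h)$ for each $p$. Dominated convergence in $p$ gives item 2.

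Let $\partial_{i,a}$ differentiate in the direction from $\pi^i$ to the point mass at $a$. The polynomial $E_p$ has degree at most $p$ in $\Pi$. Choose one such direction and one sign for every $i$. We can move simultaneously in these directions, with parameter in $[-\pi_{\min},\pi_{\min}]$, without leaving the simplices. Bernstein's inequality for polynomials gives

$$\sum_i\max_a|\partial_{i,a}E_p|\le\frac{p}{\pi_{\min}}\sup|E_p|.$$

The $i$th vector in item 3 equals

$$\sqrt h\sum_p\gamma_p\sum_a\pi^i[a]\big(\phi_a-\phi(\pi^i)\big)\partial_{i,a}E_p .$$

Dominated convergence gives item 3. ∎

Stack the learners' vectors, regard $D_j$ as block diagonal, and put $y_j=h^{-1/2}(M_j^i)_i$. Let $\bar f_j$ be the average of $f_{t/n}$ over step $j$.

**Step 1: the measured slope.** We claim that

$$O_j=D_j^2\nabla\bar f_j(y_j)+D_j\nu_j+\text{error},\qquad \|\text{error}\|_1=o_{\mathbb P}(h), \tag{11}$$

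where $\nu_j$ is standard Gaussian on $\mathbb L^h$ and independent of the objective and of earlier steps. We treat the three sources of $X_t-\bar X_t$ in turn, using $|e_t|^2\le4h$. The skipped first block is a vanishing fraction of the step.

*Current noise.* Given the actions, this contribution is Gaussian with covariance $\hat D^2=(\lambda/n)\sum_te_te_t^\top$. We have

$$\mathbb E\|\hat D^2-D_j^2\|_F^2\le Ch^2/n+o(h)=o(h).$$

Since $D_j$ is bounded below on $\mathbb L^h$, also $\mathbb E\|\hat D-D_j\|_F^2=o(h)$. Writing the contribution as $\hat D\nu_j$ gives the second term of (11).

*Noise in $\bar X_t$.* This contribution is a martingale with second moment at most $4\lambda h/L=o(h)$.

*Objective.* Condition on the objective and on earlier steps. The contribution is $\sum_t\mathbb E_\Pi[e_tz_t(A_t)]/(\sigma^2\sqrt h)$ plus a martingale. For $|t-s|\le2L$,

$$\mathbb E\max_A|z_t(A)-z_s(A)|^2\le ChL/n\le C.$$

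With Lemma 3(1), this bounds the martingale's second moment by $Ch/\sigma^2=o(h)$. Lemma 3(3) identifies the remaining sum with the first term of (11).

**Step 2: an ideal run.** Using the same objective, seeds and $\nu_j$, define a second run by dropping the error in (11):

$$Y_j=D_j\big(\nabla\bar f_j(y_j)-\Omega_j\big)+\nu_j .$$

We couple it with $h$ independent copies of the plan so that the total squared difference of the observations is $o_{\mathbb P}(h)$. The proof is an induction by Gaussian conditioning, following [15].

Assume the coupling holds before step $j$. Then $y_l\cdot y_{l'}\to q_{ll'}$ for $l,l'\le j$. Condition on the seeds and on

$$Z_l=Y_l+D_l\Omega_l=D_l\nabla\bar f_l(y_l)+\nu_l,\qquad l<j.$$

By Lemma 1 we may treat $y_1,\dots,y_j$ as fixed. The prior covariance $\mathbf G$ of the gradients then has blocks

$$\mathbf G_{ll'}=K_{ll'}I+k_{ll'}\xi''(q_{ll'})\,y_{l'}y_l^\top+o_{\mathbb P}(1),$$

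with the error in operator norm. Write $\mathbf K$ and $\mathbf F$ for the first two terms, and $\mathbf D=\operatorname{diag}(D_l)$.

On the indices $l<j$, let $\tilde\nu=(I+\mathbf{DKD})^{-1}Y$. This is the plan's formula for $\mathbb E[\nu\mid U,Y_{<j}]$, applied to each learner separately. It is a bounded Lipschitz matrix times $Y$. The coupling and the law of large numbers therefore give

$$h^{-1/2}\,y_l\cdot D_{l'}\tilde\nu_{l'}\to R_{ll'},\qquad l\le j,\ l'<j. \tag{12}$$

Since $R_{ll'}=0$ for $l'\ge l$, it follows that $(\mathbf{FD}\tilde\nu)_l=\Omega_l+o_{\mathbb P}(\sqrt h)$. Hence $(I+\mathbf{DGD})\tilde\nu=Z+o_{\mathbb P}(\sqrt h)$. The true conditional mean of $\nu$, which is $(I+\mathbf{DGD})^{-1}Z$, is thus $\tilde\nu+o_{\mathbb P}(\sqrt h)$.

The conditional mean of $Y_j$ is consequently

$$D_j\sum_{l<j}K_{jl}D_l\tilde\nu_l+o_{\mathbb P}(\sqrt h),$$

which agrees with the plan. Also $\|\mathbf G-\mathbf K\|_F=o_{\mathbb P}(\sqrt h)$. Schur complements and square roots are Lipschitz in Frobenius norm on matrices between $I$ and $CI$. So the square roots of the conditional covariances agree to the same order. Generating both observations from one standard Gaussian vector completes the induction.

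The prior covariance of $\bar f_j(y_j)$ with $Z_l$ is $(K_{jl}+o_{\mathbb P}(1))D_ly_j$, and its conditional variance is at most $\xi(1)$. By (12) and (7),

$$\bar f_j(y_j)/\sqrt h\to\mathbb E\langle M_j,W_j\rangle\quad\text{in probability}. \tag{13}$$

**Step 3: comparison.** Suppose the earlier observations of the actual and ideal runs differ by $o_{\mathbb P}(h)$ in $\ell_1$. The rules are bounded and Lipschitz, so their probability vectors have total squared difference $o_{\mathbb P}(h)$. Their points $y_j$ then differ by $o_{\mathbb P}(1)$. By (10) and (11), their next observations also differ by $o_{\mathbb P}(h)$ in $\ell_1$.

By induction and (10), the limit (13) holds for the actual run. Lemma 3(2) and the uniform integrability supplied by (10) show that $\mathcal J$ tends to the plan's value. Lemma 2 finishes the proof. ∎

### C. The Structure of an Arbitrary Controller

Fix a small $\varepsilon>0$. From now on $C$ depends only on the model, while $o(1)$ may depend on $\varepsilon$. Write $\operatorname{avg}_s=n^{-1}\sum_s$.

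A **scheme** divides the iterations into $B\ge\varepsilon^{-2}$ consecutive bins, with $b(s)=\lceil sB/n\rceil$. It has a fixed finite set of cells, each belonging to one bin $b(c)$. It specifies:

- for each bin $b$, a matrix $0\preceq T_b\preceq I$ with $\operatorname{tr}T_b\le B$;
- for each cell $c$, a center $y_c\in\operatorname{conv}\{x_A\}$;
- for each iteration $s$, a cell $c(s)$ in its bin, determined by $A_1,\dots,A_s$.

The matrix and centers of a bin are determined by the actions before that bin. Put

$$w_s=T_{b(s)}x_s,\qquad r_s=x_s-y_{c(s)},$$

and let $\hat m_c$ be the fraction of all iterations that fall in cell $c$.

**Lemma 4.** *There is a finite list of schemes, whose sizes depend only on $\varepsilon$, such that for large $n$ every action sequence satisfies, for some scheme in the list,*

$$\sum_c\Big\|\frac1n\sum_{s\in c}r_sr_s^\top\Big\|\le36\varepsilon^2,\qquad \operatorname{avg}_s|w_s-y_{c(s)}|^2\le20\varepsilon^2. \tag{14}$$

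*Proof.* We use a causal version of the energy increment argument for regularity lemmas [16]. Given $B$, set

$$\rho=2/B,\qquad Q_b=\frac1n\sum_{b(s)<b}x_sx_s^\top,\qquad T_b=I-(I+Q_b/\rho)^{-1}.$$

Let $P_b=(Q_b+\rho I)^{-1}$. Since $Q_{b+1}-Q_b\preceq\rho I$,

$$P_b-P_{b+1}\succeq\tfrac12P_b(Q_{b+1}-Q_b)P_b .$$

As $x_s-w_s=\rho P_{b(s)}x_s$, summing over $b$ gives

$$\operatorname{avg}_s(x_s-w_s)(x_s-w_s)^\top\preceq2\rho I. \tag{15}$$

The bound $\operatorname{tr}T_b\le1/\rho$ lets us cover the image of the unit ball under $T_b$ by an $\varepsilon$-net whose size depends only on $B$ and $\varepsilon$. The cells of bin $b$ are its net points $v_c$. Assign $s$ to the point nearest $w_s$, and let $y_c$ be the projection of $v_c$ onto $\operatorname{conv}\{x_A\}$.

Take schemes with $B_1,B_2,\dots$ bins. Choose each $B_{\ell+1}$ as a multiple of $B_\ell$, so large that $2\rho_{\ell+1}$ times the number of cells at level $\ell$ is at most $\varepsilon^2$. For each iteration, the matrices $T$ increase with the level and lie between $0$ and $I$. Hence

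$$\sum_\ell|w_s^{(\ell+1)}-w_s^{(\ell)}|^2\le\sum_\ell x_s\cdot\big(w_s^{(\ell+1)}-w_s^{(\ell)}\big)\le1 .$$

For some $\ell\le\lceil\varepsilon^{-2}\rceil$, the $\ell$th squared difference has average at most $\varepsilon^2$. At that level write

$$x_s-v_{c(s)}=\big(x_s-w_s^{(\ell+1)}\big)+\big(w_s^{(\ell+1)}-w_s^{(\ell)}\big)+\big(w_s^{(\ell)}-v_{c(s)}\big).$$

By (15), the first sum in (14) is at most $9\varepsilon^2$ when $v_c$ replaces $y_c$. The mean action $\bar x_c$ of a nonempty cell lies in the convex hull, so

$$\sum_c\hat m_c|y_c-v_c|^2\le\sum_c\hat m_c|\bar x_c-v_c|^2\le9\varepsilon^2 .$$

Both bounds in (14) follow. ∎

The next lemma lets us make the sizes and geometry of the cells deterministic. Fixing the best seed, we may assume that the controller is deterministic. Let $\mu_t=\mathbb E[X_t\mid X_{<t}]$.

**Lemma 5.** *Let $\mathcal E$ be an event of positive probability determined by the actions. There is a deterministic controller whose actions have the law of the original actions given $\mathcal E$, and whose expected reward at iteration $t$ is at least*

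$$\mathbb E[\mu_t\mid\mathcal E]-\sqrt{2\xi(1)\log(1/\mathbb P(\mathcal E))}.$$

*Proof.* The normalized innovations $\omega_s$ of the rewards are independent standard Gaussians, and $A_t$ is a function of $\omega_{<t}$. By Lemma 1, $\mu_t=\sum_{s<t}u_{ts}\omega_s$. The coefficients depend only on the actions, and $\sum_su_{ts}^2\le\xi(1)$.

We use Talagrand's transportation inequality in the form given by its coordinatewise proof [17]. If a law on $\mathbb R^n$ has relative entropy $H$ with respect to the standard Gaussian, it is the law of $\mathcal T(\omega)$ for a map with $\mathbb E|\mathcal T(\omega)-\omega|^2\le2H$. Moreover, coordinate $s$ of $\mathcal T$ depends only on $\omega_{\le s}$.

Apply this to the law of $\omega$ given $\mathcal E$, for which $H=\log(1/\mathbb P(\mathcal E))$. The new controller computes its own innovations $\omega$ and feeds $\mathcal T(\omega)$ to the old controller. Its actions have the required law. Its conditional reward is $\sum_su_{ts}\omega_s$, while $\sum_su_{ts}\mathcal T(\omega)_s$ has mean $\mathbb E[\mu_t\mid\mathcal E]$. Cauchy–Schwarz completes the proof. ∎

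Classify action sequences by the first scheme satisfying (14), and by the values of all $\hat m_c$ and $y_c\cdot y_{c'}$ to accuracy $\varepsilon/N^2$. Here $N$ is that scheme's number of cells. The number of classes depends only on $\varepsilon$.

Discard the classes of probability less than $\varepsilon^2$ divided by the number of classes. By (10), they contribute at most $C\varepsilon$ to $\mathcal J$. Apply Lemma 5 to the best remaining class. At a loss of $C\varepsilon+o(1)$, we may thus assume the following.

> One scheme satisfies (14) in every run. In every run, $\hat m_c$ and $y_c\cdot y_{c'}$ are within $\varepsilon/N^2$ of their expectations $m_c$ and $q_{cc'}$.

Delete cells with $m_c=0$. Order the others by bin and give them consecutive intervals of lengths $m_c$. Define $k_{cc'}$ from these intervals and set $K_{cc'}=k_{cc'}\xi'(q_{cc'})$. Also put

$$\bar k_{st}=k\big((b(s)-b(t))/B\big).$$

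Both $k_{c(s)c(t)}$ and $k((s-t)/n)$ are within $C/B$ of $\bar k_{st}$.

The next lemma says that the objective masks the noise along the directions described by the $w_s$.

**Lemma 6.** *Let*

$$H_{st}=\frac1n\mathbf 1\{b(s)=b(t)\}\sum_p(p+1)\gamma_p^2(w_s\cdot w_t)^p .$$

*Then $\operatorname{tr}\big(H(I+S)^{-1}\big)=o(1)$, uniformly over action sequences.*

*Proof.* Finite combinations of the functions $k(\cdot-v)$ are dense in $L^2[0,1]$. Indeed, a function orthogonal to all of them has an entire Fourier transform that vanishes on a set of positive measure, so it is zero.

Fix a bin $b$, a degree $p$ with $\gamma_p>0$, and a tensor $\Theta$ of Euclidean norm one. Let $g(s)=\mathbf 1\{b(s)=b\}\langle\Theta,x_s^{\otimes p}\rangle$. Approximate the indicator of the bin within $\rho$ in $L^2$ by such a combination $\psi$, and let $\tilde g(s)=\psi(s/n)\langle\Theta,x_s^{\otimes p}\rangle$.

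For fixed actions, $\tilde g(s)$ is the covariance of $z_s(A_s)$ with a Gaussian variable whose variance $v$ depends only on $\psi$ and $\gamma_p$. Thus $\tilde g\tilde g^\top\preceq v\sigma^2S$, and

$$\frac1n\,g^\top(I+S)^{-1}g\le\frac{2v\sigma^2}{n}+2\rho^2+o(1).$$

Since $\sigma^2/n=1/(\lambda h)$ and $\rho$ is arbitrary, the left side is $o(1)$ uniformly in $\Theta$ and the actions.

The coordinates of $w_s^{\otimes p}$ in bin $b$ correspond to tensors whose squared norms sum to $\|T_b\|_F^{2p}\le B^p$. So each bin and degree contributes $o(1)$ to the trace. Degree $p$ contributes at most $(p+1)\gamma_p^2$ in total, and dominated convergence applies. ∎

### D. Reduction to a Random Hyperparameter

Write $\sqrt h\,y_c^i=M_c^i=\phi(\pi_c^i)$. Give hyperparameter $i$ a quota of $\lfloor nm_c\pi_c^i[a]\rfloor$ uses of level $a$ in cell $c$. Define

$$g_s^i=\phi_{A_s[i]}-M_{c(s)}^i$$

if iteration $s$ is within its quota, and $g_s^i=0$ otherwise.

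By (14), $\sum_c\hat m_c|\bar x_c-y_c|^2\le36\varepsilon^2$. Affine independence converts this into a bound on the empirical frequencies of the levels. If $\theta_i$ is the fraction of iterations over quota, we obtain

$$\frac1h\sum_i\theta_i\le C\varepsilon+o(1). \tag{16}$$

Let $\iota$ be uniform on $[h]$ and independent of the experiment. For $v\in\mathbb R^n$ define

$$\mathcal Q(v)=\sqrt{\frac\lambda n}\sum_cm_c\sum_{s:\,b(s)<b(c)}K_{c,c(s)}\langle M_c^\iota,g_s^\iota\rangle v_s .$$

**Lemma 7.** $|\mathcal J-\mathbb E\mathcal Q(\eta)|\le C\varepsilon^{1/4}+o(1)$.

*Proof.* Suppose the Hilbert space vectors $F_s$ are determined by $z,\iota,\eta_{<s}$, and $G$ is any random vector. Orthogonality of martingale differences gives

$$\Big|\mathbb E\Big\langle G,n^{-1/2}\sum_sF_s\eta_s\Big\rangle\Big|\le(\mathbb E|G|^2)^{1/2}\big(\mathbb E\operatorname{avg}_s|F_s|^2\big)^{1/2}. \tag{17}$$

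Let $\Phi$ and $\Psi$ be feature maps of the kernels $\xi(x\cdot y)$ and $\xi'(x\cdot y)$. Both are bounded and Lipschitz on the unit ball. By (17), we may drop pairs in the same bin from (9) and replace $k$ by $\bar k$, at cost $C\varepsilon$. With $y=y_{c(s)}$, expand

$$\xi(x_t\cdot x_s)=\xi(x_t\cdot y)+\xi'(x_t\cdot y)\,x_t\cdot r_s+\mathrm{Rem}_{ts}.$$

**Bounding the constant term.** By (14) and (17), replacing $\Phi(y_{c(s)})$ by $\Phi(w_s)$ costs $C\varepsilon$. The actions are functions of the data, so we may then replace $\eta$ by $\hat\eta$. Subtracting the conditional variance in (8) from the martingale second moment gives, for each bin,

$$\mathbb E\Big|n^{-1/2}\sum_{b(s)=b}\Phi(w_s)\hat\eta_s\Big|^2\le\mathbb E\operatorname{tr}\big(H(I+S)^{-1}\big).$$

By Lemma 6, this term contributes $O(\varepsilon)+o(1)$.

**Bounding the remainder.** The identity

$$(u+v)^p-u^p-pu^{p-1}v=v^2\sum_{j=0}^{p-2}(j+1)u^j(u+v)^{p-2-j}$$

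writes the remainder as a combination of products $\prod_{l=1}^p x_t\cdot v_{s,l}$. Here $v_{s,1}=v_{s,2}=r_s$, and each other vector is $y_{c(s)}$ or $x_s$. The weights of degree $p$ sum to at most $p^2\gamma_p^2$.

We bound one product, for one $t$, by the Gaussian smoothing argument of Aden-Ali [18]. Let $\tilde x_l$ be $x_t$ plus independent $N(0,I/\kappa_l)$ noise, where $\kappa_1=\kappa_2=1/\varepsilon$ and $\kappa_l=p$ otherwise. Put

$$F_s=\bar k_{ts}\mathbf 1\{b(s)<b(t)\}\prod_l\tilde x_l\cdot v_{s,l}.$$

Smoothing does not change $\mathbb E\sum_sF_s\eta_s$.

Consider the reference law under which the $\tilde x_l\sim N(0,I/\kappa_l)$ are independent of the experiment. Our law has relative entropy at most $1/\varepsilon+p^2/2$ with respect to it. Under the reference law, $\exp(u\sum F_s\eta_s-\frac{u^2}2\sum F_s^2)$ has mean one for every real $u$. The entropy inequality, optimized over $u$, gives

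$$\Big|\mathbb E\,n^{-1/2}\sum_sF_s\eta_s\Big|^2\le(2/\varepsilon+p^2)\,\mathbb E\operatorname{avg}_sF_s^2 .$$

Averaging over the smoothing noise bounds $F_s^2$ by

$$\big((x_t\cdot r_s)^2+4\varepsilon\big)^2(1+1/p)^{p-2}\le C\big((x_t\cdot r_s)^2+\varepsilon^2\big).$$

By (14), the average over $s$ is at most $C\varepsilon^2$. Summing over products and degrees, the remainder contributes at most $C\sqrt\varepsilon$.

**Evaluating the linear term.** We have

$$\xi'(x_t\cdot y)\,x_t\cdot r_s=\langle\Psi(x_t)\otimes x_t,\ \Psi(y)\otimes r_s\rangle .$$

Let $o_c$ be the operator norm of the mean of $r_sr_s^\top$ over cell $c$. Expanding inner products shows that the cell mean of $\Psi(x_t)\otimes x_t$ is within $Co_c^{1/4}$ of $\Psi(y_c)\otimes y_c$. Define

$$G_b=\frac1n\sum_{b(t)=b}\big(\Psi(x_t)\otimes x_t-\Psi(y_{c(t)})\otimes y_{c(t)}\big).$$

Then $|G_b|\le C/B$, and (14) gives $\sum_b|G_b|\le C\sqrt\varepsilon$. Hence $\sum_b(\mathbb E|G_b|^2)^{1/2}\le C\varepsilon^{1/4}$. By (17), replacing $x_t$ by $y_{c(t)}$ costs at most $C\varepsilon^{1/4}$.

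Next replace $\hat m_c$ by $m_c$, then $y_c\cdot y_{c'}$ by $q_{cc'}$, and then $\bar k$ by $k_{cc'}$. The chosen accuracy and (17) bound these costs by $C\varepsilon$. What remains is

$$\sqrt{\frac\lambda n}\sum_cm_c\,\mathbb E\sum_{s:\,b(s)<b(c)}K_{c,c(s)}(y_c\cdot r_s)\eta_s .$$

Finally, $y_c\cdot r_s$ is the average over $i$ of $\langle M_c^i,\phi_{A_s[i]}-M^i_{c(s)}\rangle$. By (16) and (17), imposing the quotas costs $C\sqrt\varepsilon+o(1)$. ∎

Define the signal covariance of hyperparameter $i$ by

$$S^i_{st}=\frac\lambda nK_{c(s)c(t)}\langle g_s^i,g_t^i\rangle .$$

**Lemma 8.** *There is $\delta=C\varepsilon^{1/4}$ such that, in every run, $S^i\preceq S+\delta I$ for all but a fraction $C\varepsilon^{1/4}+o(1)$ of the indices $i$.*

*Proof.* Since $\|S^i\|\le C$, it suffices to consider unit vectors $\beta$ with $\beta^\top S\beta\le C$. Choose vectors $\psi_s$ with

$$\langle\psi_s,\psi_t\rangle=\bar k_{st}\,\xi'(w_s\cdot w_t).$$

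For a sequence $v_s\in\mathbb R^d$, put $\mathcal N(v)=\big|\sqrt{\lambda/n}\sum_s\beta_s\psi_s\otimes v_s\big|$. This is a seminorm, and $\mathcal N(v)^2\le C\operatorname{avg}_s|v_s|^2$.

Let $x_s^{-i}$ be $x_s$ without block $i$. By (14), the root mean square distance, over pairs $(s,t)$, from $\langle\psi_s,\psi_t\rangle$ to each of

$$K_{c(s)c(t)}\qquad\text{and}\qquad k\big((s-t)/n\big)\,\xi'(x_s^{-i}\cdot x_t^{-i})$$

is at most $C\varepsilon+o(1)$. Write $\varphi_s=\phi_{A_s[i]}$. Bounding operator norms by Frobenius norms, the first comparison gives

$$\beta^\top S^i\beta\le\mathcal N\big(\varphi-M^i_{c(\cdot)}\big)^2+C(\varepsilon+\sqrt{\theta_i})+o(1). \tag{18}$$

Expand $\xi(x_s^{-i}\cdot x_t^{-i}+\langle\varphi_s,\varphi_t\rangle/h)$ in powers of its second summand. Every term is a positive semidefinite kernel. Keeping only the linear term and using the second comparison gives

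$$\mathcal N(\varphi)^2\le\beta^\top S\beta+C\varepsilon+o(1). \tag{19}$$

To bound the contribution of the centers, let

$$H^i_{st}=\frac hn\mathbf 1\{b(s)=b(t)\}\,\xi'(w_s\cdot w_t)\langle w_s^i,w_t^i\rangle .$$

These matrices are positive semidefinite, and their average over $i$ is at most $H$. Cauchy–Schwarz over the bins gives

$$\mathcal N(\sqrt h\,w^i)^2\le\lambda B\,\beta^\top H^i\beta\le CB\operatorname{tr}\big(H^i(I+S)^{-1}\big). \tag{20}$$

Define

$$a_i=\varepsilon+\sqrt{\theta_i}+\Big(\operatorname{avg}_s\big|\sqrt h\,w_s^i-M_{c(s)}^i\big|^2\Big)^{1/2}+\Big(B\operatorname{tr}\big(H^i(I+S)^{-1}\big)\Big)^{1/2}.$$

Equations (18)–(20) and the triangle inequality show that

$$\beta^\top S^i\beta\le\beta^\top S\beta+C(a_i+a_i^2)+o(1).$$

By (14), (16) and Lemma 6, the average of $a_i$ is at most $C\sqrt\varepsilon+o(1)$. Apply Markov's inequality at level $\varepsilon^{1/4}$. ∎

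### E. Proof of Theorem 1(a)

Take $\varepsilon$ small enough that $\delta<1$ in Lemma 8. We build a plan whose steps are the cells, with lengths $m_c$. We analyze it in the environment with covariance $K_{cc'}I$, and then verify that this is the environment prescribed by (5).

The seed supplies $\iota$ and all auxiliary randomness. The plan simulates the full controller, one bin at a time. At the start of a bin, the simulated past determines $\pi_c^\iota$ for every cell in that bin. The plan plays these vectors and receives their observations $Y_c$.

**Splitting the observations.** Let $G$ be the matrix in which the row $(\phi_a-M_c^\iota)^\top/(\sigma\sqrt h)$ occurs as many times as the quota of level $a$. Then $G^\top G\preceq D_c^2$, so $G=FD_c$ for some $F$ with $\|F\|\le1$. Adding independent noise of covariance $I-FF^\top$ to $FY_c$ produces $GW_c$ plus standard Gaussian noise.

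The plan therefore has a pool of scalar observations for each cell and level. At simulated iteration $s$, it takes the next observation from the appropriate pool. If the pool is empty, it draws pure noise. In both cases it obtains

$$o_s=\frac{\langle g_s^\iota,W_{c(s)}\rangle}{\sigma\sqrt h}+\nu_s,$$

with a fresh standard Gaussian $\nu_s$. For fixed actions, these observations have covariance $I+S^\iota$.

**Producing the controller's rewards.** The plan gives the simulated controller the reward

$$X_s=\sigma\big(\sqrt{1-\delta}\,o_s+\chi_s\big),$$

where $\chi$ is auxiliary Gaussian noise with covariance

$$\delta I+S-(1-\delta)S^\iota. \tag{21}$$

The leading $s\times s$ block of (21) is known before $X_s$ is needed. While this block is positive semidefinite, the plan generates $\chi_s$ by extending a Cholesky factorization. If the block ceases to be positive semidefinite, we say that the simulation *fails*. From then on, the plan still draws $o_s$, but samples $X_s$ from its conditional law in the true experiment given the simulated past.

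Before failure, the covariance of $X/\sigma$ for fixed actions is

$$(1-\delta)(I+S^\iota)+\delta I+S-(1-\delta)S^\iota=I+S.$$

By Lemma 1, every simulated reward has its true conditional law. Thus $(\iota,A,X)$ has exactly the law of the true experiment. In particular,

$$\mathbb E\langle M_c^\iota,M_{c'}^\iota\rangle=\mathbb E\,y_c\cdot y_{c'}=q_{cc'},$$

which verifies (5). By Lemma 8, the probability of failure is at most $C\varepsilon^{1/4}+o(1)$.

**The value of the plan.** The vector $M_c^\iota$ is determined by the $o_s$ of earlier bins, by $\iota$, and by the independent randomness used to produce the rewards. The regression identity used for (9), applied to the $o_s$, shows that the plan's value is $\mathbb E\mathcal Q(\nu)$.

Failure is determined by $(\iota,X)$. When there is no failure, Lemma 1 and (8) give

$$\mathbb E[\nu\mid\iota,X]=\sqrt{1-\delta}\,(I+S)^{-1}X/\sigma=\sqrt{1-\delta}\,\hat\eta .$$

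Both $\mathcal Q(\nu)$ and $\mathcal Q(\eta)$ have second moment at most $C$, by martingale orthogonality. Cauchy–Schwarz on the failure event therefore gives

$$|\mathbb E\mathcal Q(\nu)-\mathbb E\mathcal Q(\eta)|\le C\varepsilon^{1/8}+o(1).$$

By Lemma 7, $\mathcal J\le V+C\varepsilon^{1/8}+o(1)$. This also absorbs the loss from the reduction in Appendix C. Let $h\to\infty$ and then $\varepsilon\to0$. The regret formula follows from parts (a) and (b) and equation (3). ∎

### F. Proof of Theorem 2

Identify the two features with $\pm1$, so that $\Sigma(\pi_j)=1-M_j^2$. Write $q_j=q_{jj}$ and $q_*=1-1/(2P)$.

**Upper bound.** Regard $M_l$ and $N_l=D_l\nu_l$ as elements of $L^2$. The $N_l$ are orthogonal, $N_l$ is orthogonal to $M_j$ for $j\le l$, and $\mathbb EN_l^2=\lambda m_l(1-q_l)$.

Let $\Xi_l$ be the sum of the $P$ tensors obtained from $M_l^{\otimes P}$ by replacing one factor with $N_l$. The preceding orthogonality relations imply that the $\Xi_l$ are orthogonal, with

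$$|\Xi_l|^2=\lambda Pm_lq_l^{P-1}(1-q_l),\qquad \langle M_j^{\otimes P},\Xi_l\rangle=\xi'(q_{jl})R_{jl}.$$

By (7),

$$\mathbb E[M_jW_j]=\Big\langle M_j^{\otimes P},\sum_{l<j}k_{jl}\Xi_l\Big\rangle .$$

Jensen's inequality gives $\sum_{j>l}m_jk_{jl}^2\le1/(2\alpha)$. By Cauchy–Schwarz, the squared value of the plan is at most

$$\frac{\lambda P}{2\alpha}\Big(\sum_jm_jq_j^P\Big)\Big(\sum_lm_lq_l^{P-1}(1-q_l)\Big).$$

The function $r\mapsto r^{1-1/P}-r$ is concave. Applying Jensen's inequality with $r=q^P$ bounds this expression by

$$\frac{\lambda P}{2\alpha}\max_{0\le q\le1}q^{2P-1}(1-q)=\frac{c_P^2\lambda}{\alpha},$$

where the maximum is attained at $q_*$.

**Lower bound.** Let $b=\alpha/P$ and $\kappa^2=2bq_*/(1-q_*)$. Take the stationary Wright–Fisher diffusion on $[-1,1]$ [19],

$$dM(u)=-bM(u)\,du+\kappa\,dN(u),\qquad dN(u)=\sqrt{1-M(u)^2}\,d\mathcal B(u),$$

where $\mathcal B$ is a Brownian motion. Itô's formula gives, for $v<u$,

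$$\mathbb EM(u)M(v)=q_*e^{-b(u-v)},\qquad \mathbb E[M(u)\,dN(v)]=\kappa(1-q_*)e^{-b(u-v)}\,dv .$$

On a grid of $J$ equal steps, the values of $M$ can be sampled in sequence from a seed and the increments of $\mathcal B$. Define a plan by running this sampler with $Y_j/\sqrt J$ in place of the $j$th increment. It plays $M_j=M((j-1)/J)$.

As $\lambda\to0$, the law of $(U,Y)$ tends in total variation to that of a seed and independent standard Gaussians. Also $Y_j-\nu_j\to0$ in $L^2$. Apply (7), let $\lambda\to0$, and then let $J\to\infty$. This yields

$$\liminf_{\lambda\to0}\frac V{\sqrt\lambda}\ge Pq_*^{P-1}\kappa(1-q_*)\int_0^1\!\!\int_0^ue^{-(\alpha+Pb)(u-v)}\,dv\,du
=\frac{c_P}{\sqrt\alpha}\Big(1-\frac{1-e^{-2\alpha}}{2\alpha}\Big).$$

This implies the stated lower bound. ∎
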